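\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\tb}{\widetilde{\beta}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\tw}{\widetilde{w}}
\newcommand{\eps}{\varepsilon}

\title{\bf Root-$N$ Inference in High-dimensional Generalized Linear Models with Arbitrary Bounded Data Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Debiased inference in a generalized linear model rests on a Taylor expansion around an initial estimate. Existing theory controls the remainder through bounded nodewise projections, jointly sub-Gaussian covariates or extra sparsity. We determine what is possible when the $p$ covariates are only known to be bounded and nondegenerate. First, the usual approach fails. In logistic regression, no function of the lasso estimate and of the score and information matrix at that estimate is root-$N$ consistent when the sparsity is of larger order than $(N/\log^2p)^{1/3}$. Second, the minimax threshold is nevertheless $\sqrt N/\log p$. This follows from a comparison that holds for every bounded design and every sample size. Given an initial estimate with $\ell_1$ error $R$, every linear estimator of the Gaussian linear model can be reproduced with relative error of order $R\sqrt{\log p}$, and this order is sharp. Third, the resulting estimator is updated in one pass with $O(p)$ operations per observation. It remains valid when the law of the covariates changes at every step in response to the past, it attains the offline variance on homogeneous streams, and it comes with finite-sample confidence sequences.
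\end{abstract}

\noindent{\it Keywords:} Adaptively collected data, confidence sequence, debiased lasso, minimax rate, online linearization.

\section{Introduction}

Many regression analyses are run on data that keep arriving, and the analyst wants an interval for a coefficient whenever new records come in. The covariates are often numerous and bounded: genotype counts, diagnosis codes, indicators and their interactions. Little else is known about them. Their joint law may change over time, possibly because of what earlier analyses reported. This paper studies inference in a sparse generalized linear model (GLM) with this much knowledge and no more.

For static data, the standard tool is the debiased lasso \citep{zz,vdg,jm}. With $N$ observations, $p$ covariates and $s_0$ nonzero coefficients, the minimax rate for one coefficient of a linear model with unknown Gaussian design is $N^{-1/2}+s_0\log p/N$ \citep{cg}. \citet{cgm} obtained the same rate for binary outcomes with sub-Gaussian designs. In a GLM, the error of the debiased estimator contains a Taylor remainder of size
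\begin{equation}\label{eq:rem}
\frac1N\sum_{i=1}^N|w_i|\,\{x_i^\top(\hb-\beta^0)\}^2,
\end{equation}
where $\hb$ is the lasso and the $w_i$ are the debiasing weights. This is of order $s_0\log p/N$ if the weights are bounded, as in \citet{vdg}, and joint sub-Gaussianity of the covariates has much the same effect. Bounded covariates imply neither property. A block of $s_0$ covariates can move together in a subpopulation of frequency $1/s_0$ without harming the conditioning of the information matrix. If only the mean square of the weights is controlled, the Cauchy--Schwarz inequality bounds \eqref{eq:rem} by $s_0^{3/2}\log p/N$. This leads to conditions on $s_0^3/N$; see, for example, \citet{jvdg}. \citet{xnl} dropped the boundedness of the weights in a regime with $p<N$.

For streaming data, \citet{ls} proposed renewable estimation in fixed dimension, and \citet{han21} treated high-dimensional linear models. Our starting point is the online debiased lasso for GLMs of \citet{luo}, which stores a lasso estimate and an aggregated information matrix. They work with bounded covariates. They also assume independent and identically distributed (i.i.d.) data, a bounded and sparse nodewise projection, $o(\log N)$ batches, and sparsity below $N^{1/4}$. They ask which statistics should be stored and whether the approximation error accumulates, and they leave non-homogeneous streams open. \citet{han24} reduced the storage to $O(p)$ for i.i.d.\ sub-Gaussian designs, \citet{gao} removed the restriction on the number of batches for estimation, and \citet{ham} developed tests from a corrected surrogate loss. For covariates that depend on the past, \citet{dmst} and \citet{djm} constructed online weights in linear models, and \citet{lkw} treated GLMs with known selection probabilities.

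To our knowledge, it has remained unknown, even offline, whether bounded covariates alone permit root-$N$ inference up to the threshold of the linear model. We show that they do, but not through the debiased lasso. Our results are as follows.

(i) \emph{The exact cost of a nonlinear link.} Suppose that $\beta^0$ is known to lie in an $\ell_1$ ball of radius $R\le1/2$. For every bounded design and every linear functional, the minimax error in the GLM exceeds that in the corresponding Gaussian linear model by a factor of order at most $1+R\sqrt{\log p}$, and this order is attained (Theorems \ref{thm:lin} and \ref{thm:price}). The factor does not involve $N$, whereas a direct Taylor bound requires $R=o(N^{-1/4})$. At the cost of a factor $\log N$, one set of expansion points serves all functionals at once (Theorem \ref{thm:univ}).

(ii) \emph{Inference on arbitrary streams.} We construct an online estimator that is root-$N$ consistent when $s_0\log p=o(\sqrt N)$. It needs only bounded covariates with nondegenerate conditional information. Their conditional law may be unknown, different at every step and dependent on past outcomes (Theorems \ref{thm:cs} and \ref{thm:asy}).

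(iii) \emph{Two different thresholds.} The minimax rate for logistic regression with bounded covariates is $N^{-1/2}+s_0\log p/N$. Every estimator computed from the lasso, its score and its information matrix has worst-case error at least of order $s_0^{3/2}\log p/N$ (Theorem \ref{thm:minimax}).

The main idea is to choose the expansion points by refitting the model with the \emph{absolute} debiasing weights $|w_i|$. The remainder \eqref{eq:rem} is then bounded by the excess loss of the refit. Over an $\ell_1$ ball, that excess loss depends on the weights only through their Euclidean norm, which is also the standard deviation of the estimator.

Several ingredients come from earlier work. \citet{tan} fits a weighted outcome model in treatment effect estimation, to gain robustness to misspecification. Division by the derivative of the mean function is used by \citet{grhc} and \citet{cgm}. Our two recursions are the polynomially weighted forecaster \citep[Section 2.1]{cbl} and the $p$-norm least mean squares algorithm \citep{kwh}. The second plays the role of the recursive decorrelation of \citet{dmst}.

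Section \ref{sec:method} describes the method and Section \ref{sec:theory} gives its properties. Section \ref{sec:lower} contains the minimax rate and the barrier for the debiased lasso. Section \ref{sec:disc} discusses limitations. The proofs are in the Appendix.

\subsection{Notation}
For a vector $x$, we write $x_{-r}$ for $x$ without its $r$th coordinate and $x_+$ for its coordinatewise positive part. The vector $e_j$ is the $j$th basis vector, and $1_A$ is the indicator vector of a set $A$. We assume $p\ge2$ and $s_0\geq 1$, and put
\[
q=2\log(2p),\qquad \Lambda=2e\log(2p),\qquad \Phi(z)=\|z\|_q^2/2 .
\]
The positive constants $C$ and $c$ may change from line to line. They depend only on the constants $L$ and $\kappa$ of Assumption \ref{as}, and on $\kappa$ only where (A3) is assumed. We write $a\asymp b$ if $cb\le a\le Cb$.

\section{Methodology}\label{sec:method}

The first batch consists of $n_0$ observations $(x_t,y_t)$, indexed by $t=1-n_0,\dots,0$. Later observations are indexed by $t=1,2,\dots$ and are processed one at a time, so their grouping into batches plays no role. Let $\mF_t$ be generated by the observations up to time $t$, and let $\mG_t$ be generated by $\mF_{t-1}$ and $x_t$. Given $\mG_t$, the response has density
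\begin{equation}\label{eq:glm}
\exp\{y\eta_t-B(\eta_t)\},\qquad \eta_t=x_t^\top\beta^0,
\end{equation}
with respect to a fixed measure, where $B$ is finite on $\R$. The mean function is $g=B'$, and $\eps_t=y_t-g(\eta_t)$ has conditional variance $g'(\eta_t)$. The law of $x_t$ given $\mF_{t-1}$ is not modelled. We call the stream \emph{exogenous} if, given the whole covariate sequence, the responses are independent with densities \eqref{eq:glm}. Fixed designs and i.i.d.\ data are exogenous. The target is a coordinate $\beta^0_r$.

\subsection{Initial lasso estimator}
From the first batch we compute
\begin{equation}\label{eq:lasso}
\tb\in\arg\min_\beta\Big[\frac1{n_0}\sum_{t\le0}\{B(x_t^\top\beta)-y_tx_t^\top\beta\}+\lambda\|\beta\|_1\Big].
\end{equation}
Its only purpose is to supply a ball $\mB=\{\beta:\|\beta-\tb\|_1\le R\}$ that contains $\beta^0$, and any other estimator with this property can be used. The ball is never updated. We put $v_t=g'(x_t^\top\tb)$.

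\subsection{Online linearization}\label{sec:lin}
Let $w_t$ be any $\mG_t$-measurable weights. In a linear model with noise variances $1/v_t$, we would estimate $\sum_tv_tw_t\eta_t$ without bias by the same weighted sum of the responses. In the GLM we use the working responses
\begin{equation}\label{eq:Z}
Z_t=m_t+\frac{y_t-g(m_t)}{g'(m_t)},
\end{equation}
where the expansion point $m_t$ is a forecast of $\eta_t$. Let $b_1,\dots,b_{2p}$ be the vertices $\tb\pm Re_j$ of $\mB$. Starting from $\rho_0=0\in\R^{2p}$, set
\begin{equation}\label{eq:m}
m_t=\frac{\sum_k(\rho_{t-1,k})_+^{q-1}\,x_t^\top b_k}{\sum_k(\rho_{t-1,k})_+^{q-1}},\qquad
\rho_{t,k}=\rho_{t-1,k}+h_t\,(x_t^\top b_k-m_t),
\end{equation}
with $m_t=x_t^\top\tb$ if the denominator vanishes. The multiplier is
\begin{equation}\label{eq:h}
h_t=|\tw_t|\{y_t-g(m_t)\},\qquad \tw_t=w_tv_t/g'(m_t).
\end{equation}
Thus \eqref{eq:m} fits the GLM online, giving observation $t$ the weight $|\tw_t|$. It works hardest where an error in the expansion point would do most harm. We also record
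\[
V_t=\sum_{i=1}^tv_iw_i^2,\qquad Q_t=\sum_{i=1}^th_i^2 .
\]

\subsection{Online debiased estimator}\label{sec:deb}
To estimate $\beta_r^0$, we need weights that are correlated with $x_{t,r}$ and nearly orthogonal to the other covariates. Fix a step size $\theta>0$. Starting from $M_0=0\in\R^{p-1}$, set
\begin{equation}\label{eq:w}
\gamma_t=\frac\theta\Lambda\nabla\Phi(M_{t-1}),\qquad
w_t=x_{t,r}-\gamma_t^\top x_{t,-r},\qquad
M_t=M_{t-1}+v_tw_tx_{t,-r}.
\end{equation}
The estimator and its standard error are
\begin{equation}\label{eq:est}
\hb_{t,r}=\tb_r+\frac1{\tau_t}\sum_{i=1}^tv_iw_i(Z_i-x_i^\top\tb),\qquad
\widehat\sigma_t=\frac{\sqrt{V_t}}{\tau_t},\qquad
\tau_t=\sum_{i=1}^tv_iw_ix_{i,r}.
\end{equation}
If $\tau_t=0$, we put $\hb_{t,r}=\tb_r$ and $\widehat\sigma_t=\infty$.

\subsection{Algorithm}
Algorithm \ref{alg} collects these steps. After the first batch it stores $O(p)$ numbers and performs $O(p)$ operations per observation.

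\begin{algorithm}[ht]
\caption{Reweighted online debiasing}\label{alg}
\begin{algorithmic}[1]
\Require Coordinate $r$, radius $R$, step size $\theta$.
\State Compute $\tb$ by \eqref{eq:lasso} and discard the first batch.
\For{$t=1,2,\dots$}
\State Read $x_t$. Compute $v_t$, the forecast $m_t$ by \eqref{eq:m} and the weight $w_t$ by \eqref{eq:w}.
\State Read $y_t$. Compute $Z_t$ by \eqref{eq:Z} and $h_t$ by \eqref{eq:h}.
\State Update $\rho_t$, $M_t$ and the running sums, and discard $(x_t,y_t)$.
\State Report $\hb_{t,r}$ and $\widehat\sigma_t$ from \eqref{eq:est}.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}
The recursion \eqref{eq:w} resembles a nodewise regression, but we never show that $\gamma_t$ converges. On a general stream it has nothing to converge to. We use only a deterministic inequality between $M_t$, $V_t$ and $\tau_t$ (Lemma \ref{lem:bal}).
\end{remark}

\section{Theoretical properties}\label{sec:theory}

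\begin{assumption}\label{as}
For all $t$, almost surely:

(A1) $\|x_t\|_\infty\le1$.

(A2) $g'>0$ and $|g''|\le g'$ on $\R$, and $g'(\eta_t)\le L$.

(A3) The smallest eigenvalue of $J_t=\E\{g'(\eta_t)x_tx_t^\top\mid\mF_{t-1}\}$ is at least $\kappa>0$.
\end{assumption}

Condition (A2) always holds in logistic regression, with $L=1/4$. It also holds in the Gaussian linear model and in Poisson regression with bounded means. Theorems \ref{thm:lin}--\ref{thm:cs} use neither (A3) nor sparsity. In them we condition on the first batch and assume that
\begin{equation}\label{eq:ball}
\|\tb-\beta^0\|_1\le R\le1/2 .
\end{equation}
The following standard bound provides \eqref{eq:ball} in sparse models.

\begin{lemma}\label{lem:lasso}
Suppose that Assumption \ref{as} holds, $\|\beta^0\|_0\le s_0$ and $\lambda=6(L\log p/n_0)^{1/2}$. There is a constant $C_1$ such that, if $C_1s_0(\log p/n_0)^{1/2}\le R\le1/2$, then \eqref{eq:ball} holds with probability at least $1-4/p$.
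\end{lemma}

Our first theorem says that the working responses behave like those of a linear model.

\begin{theorem}\label{thm:lin}
Assume (A1), (A2) and \eqref{eq:ball}. For any $\mG_t$-measurable weights $w_t$ and any $N$, the construction \eqref{eq:Z}--\eqref{eq:h} satisfies
\[
\E\max_{t\le N}\Big|\sum_{i=1}^tv_iw_i(Z_i-x_i^\top\beta^0)-\sum_{i=1}^tw_i\eps_i\Big|^2\le CR^2\log p\;\E V_N .
\]
\end{theorem}

The variance of $\sum_{i\le N}w_i\eps_i$ is within a factor $e^{R}$ of $\E V_N$. So the linearization error is a fraction $CR\sqrt{\log p}$ of the noise, however long the stream and however uneven the weights.

Now fix a design $x_1,\dots,x_N$ and a vector $\xi\ne0$. Let $\mathcal R$ be the minimax root mean squared error for estimating $\xi^\top\beta$ over $\beta\in\mB$ in the GLM, and let
\begin{equation}\label{eq:rlin}
\mathcal R_{\rm lin}^2=\min_{w\in\R^N}\Big\{\sum_tv_tw_t^2+R^2\Big\|\xi-\sum_tv_tw_tx_t\Big\|_\infty^2\Big\}.
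\end{equation}
This is the minimax risk of affine estimators in the Gaussian linear model with noise variances $1/v_t$. It is within a factor $5/4$ of the unrestricted minimax risk in that model \citep{donoho}.

\begin{theorem}\label{thm:price}
Let $0<R\le1/2$, and suppose that (A1) and (A2) hold for all $\beta^0\in\mB$. For every $N$, every design and every $\xi\neq0$,
\[
\tfrac15\,\mathcal R_{\rm lin}\le\mathcal R\le(1+CR\sqrt{\log p})\,\mathcal R_{\rm lin}.
\]
In logistic regression, for every $p$ and $R$,
\[
\sup\mathcal R/\mathcal R_{\rm lin}\asymp1+R\sqrt{\log p},
\]
where the supremum is over $N$, $\tb$, $\xi$ and the designs that satisfy (A1).
\end{theorem}

The upper bound is attained by solving the convex program \eqref{eq:rlin} and making one pass of \eqref{eq:m}. The expansion points then depend on the functional. The next result removes this dependence.

\begin{theorem}\label{thm:univ}
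Assume (A1), (A2) and \eqref{eq:ball}, and let $N\ge2$. There is a rule, not depending on $\beta^0$, that produces $\mG_t$-measurable points $m_t$ with $|m_t-x_t^\top\tb|\le R$ and
\[
\E\sum_{t=1}^Nv_t(m_t-\eta_t)^4\le CR^2\log p\,\log^2N .
\]
With these points, the summaries $\widetilde J=\sum_tv_tx_tx_t^\top$ and $\widetilde U=\sum_tv_tx_tZ_t$ satisfy
\[
\Big|u^\top\Big\{\widetilde U-\widetilde J\beta^0-\sum_{t=1}^N\frac{v_t}{g'(m_t)}x_t\eps_t\Big\}\Big|\le\Xi\,(u^\top\widetilde Ju)^{1/2}\quad\text{for all }u\in\R^p,
\]
where $\E\Xi^2\le CR^2\log p\log^2N$.
\end{theorem}

\begin{remark}
The usual bound on the cumulative squared error over an $\ell_1$ ball grows like $\sqrt N$. Theorem \ref{thm:univ} shows that the cumulative fourth power, which governs linearization, need only grow like $\log^2N$. When $R\asymp s_0(\log p/N)^{1/2}$, the bias is negligible in all directions at once if $s_0\log p\log N=o(\sqrt N)$. This is an existence result: the rule aggregates exponentially many forecasters, and Algorithm \ref{alg} does not use it.
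\end{remark}

We return to Algorithm \ref{alg}. Define
\[
A_t=\frac{e^{7R}}3\sum_{i=1}^tw_i^2\big[2v_i+\{|y_i-g(m_i)|+4Rv_i\}^2\big].
\]

\begin{theorem}\label{thm:cs}
Assume (A1), (A2) and \eqref{eq:ball}, and let $\theta\le1/(2L)$. Fix $a>0$ and $\alpha\in(0,1)$. With probability at least $1-\alpha$, simultaneously for all $t\ge1$,
\begin{equation}\label{eq:cs}
\tau_t|\hb_{t,r}-\beta_r^0|\le\Big\{(a+A_t)\log\frac{4(a+A_t)}{a\alpha^2}\Big\}^{1/2}+R\|M_t\|_\infty+2R(\Lambda Q_t)^{1/2}.
\end{equation}
\end{theorem}

Every term on the right is observed, so \eqref{eq:cs} is a confidence sequence. Its first term is a normal mixture boundary \citep{robbins,howard}.

For the asymptotic result, consider a sequence of models in which $N$ and $p$ tend to infinity while $L$ and $\kappa$ stay fixed. Let $\iota_t=1/(J_t^{-1})_{rr}$ be the conditional efficient information for $\beta_r^0$ in observation $t$.

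\begin{theorem}\label{thm:asy}
Suppose that Assumption \ref{as} holds, $\|\beta^0\|_0\le s_0$, $\lambda$ is as in Lemma \ref{lem:lasso}, and
\begin{equation}\label{eq:tune}
\theta\to0,\qquad R^2\log p=o(\theta),\qquad s_0(\log p/n_0)^{1/2}=o(R).
\end{equation}

(a) We have
\[
\max_{t\le N}\Big|\tau_t(\hb_{t,r}-\beta_r^0)-\sum_{i=1}^tw_i\eps_i\Big|=o_p(\sqrt N),\qquad
\widehat\sigma_N^2\le\frac{1+o_p(1)}{\sum_{t=1}^N\iota_t}.
\]
Moreover $A_N/V_N\to1$ in probability, and at $t=N$ the last two terms of \eqref{eq:cs} are $o_p(\sqrt N)$.

(b) Let $T(u)=\min\{t:V_t>uN\}$. On every bounded interval, the process
\[
u\mapsto N^{-1/2}\tau_{T(u)}(\hb_{T(u),r}-\beta_r^0)
\]
converges weakly to a standard Brownian motion.

(c) If the stream is exogenous, then $(\hb_{N,r}-\beta_r^0)/\widehat\sigma_N$ converges in distribution to a standard normal variable.
\end{theorem}

\begin{remark}
The conditions \eqref{eq:tune} can be met with $n_0=o(N)$ exactly when $\nu=s_0\log p/\sqrt N\to0$. One choice is $n_0=\lceil\nu N\rceil$ and $R\sqrt{\log p}=\theta=\nu^{1/4}$. An upper bound on $s_0$ suffices, and no cross-validation is involved.
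\end{remark}

\begin{remark}
For i.i.d.\ data with information matrix $J$, the variance bound in (a) is $(J^{-1})_{rr}/N$. This is the variance of the offline debiased lasso in the cases where that estimator is valid. In general, the bound is what one would obtain by using the efficient score of each $J_t$, although each $J_t$ governs a single observation and cannot be estimated. Part (b) gives the independent increments on which group sequential boundaries rely \citep{jt}. As in \citet{lai}, analyses of a stream with feedback are scheduled by accumulated information.
\end{remark}

\section{The minimax rate and a cube-root barrier}\label{sec:lower}

In this section there are $N$ i.i.d.\ observations in total. Let $\mathcal P$ be the class of logistic models with $\|x\|_\infty\le1$, $\|\beta^0\|_0\le s_0$ and information matrix $J\succeq10^{-3}I$. The accuracy of an estimator $T$ is
\[
\mathrm{acc}(T)=\inf\Big\{d:\sup_{P\in\mathcal P}P(|T-\beta_r^0|>d)\le1/3\Big\}.
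\]
Let $\hb$ be the lasso computed from all $N$ observations with a fixed penalty $\lambda$. The \emph{lasso summary} is the triple
\[
\Big(\hb,\ \sum_ix_i\{y_i-g(x_i^\top\hb)\},\ \sum_ig'(x_i^\top\hb)x_ix_i^\top\Big).
\]

\begin{theorem}\label{thm:minimax}
There are absolute constants $c$, $C$ and $p_0$ such that the following holds whenever $p\ge p_0$, $10\le s_0\le p^{1/3}$ and $s_0^2\log p\le cN$.

(a) $\inf_T\mathrm{acc}(T)\asymp N^{-1/2}+s_0\log p/N$, and Algorithm \ref{alg} attains this rate.

(b) If $\lambda\ge C(\log p/N)^{1/2}$, then every function $T$ of the lasso summary satisfies
\[
\mathrm{acc}(T)\ge c\,s_0^{3/2}\log p/N .
\]
This remains true if $\mathcal P$ is restricted to models in which $J\preceq I$, $|x^\top\beta^0|\le4$, and the $r$th row of $J^{-1}$ has at most $s_0$ nonzero entries.
\end{theorem}

\begin{remark}
Part (b) covers the estimators of \citet{vdg} and \citet{xnl}, the estimator of \citet{luo} with one batch, and any other way of inverting the estimated information matrix. Of the conditions in Assumption 1 of \citet{luo}, the hard models violate only the boundedness of the nodewise projection. That condition therefore cannot be dropped for the debiased lasso, although inference itself does not need it. For example, take $s_0\asymp N^{2/5}$ and $p=N^2$. Every function of the lasso summary has worst-case error at least of order $N^{-2/5}$, while Algorithm \ref{alg} is asymptotically normal at the rate $N^{-1/2}$.
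\end{remark}

\section{Discussion}\label{sec:disc}

With bounded covariates, a GLM can be linearized as soon as its coefficient vector is located to within $o(1/\sqrt{\log p})$ in $\ell_1$ norm. The approximation error does not accumulate relative to the noise, and homogeneity of the stream is not needed. The expansion points do matter, and the lasso does not provide adequate ones beyond sparsity $N^{1/3}$.

Our results have several limitations. First, reweighting relies on a correctly specified mean, and we have treated only canonical links with known dispersion. Second, we have not shown that the variance bound of Theorem \ref{thm:asy} is optimal for streams with feedback. For non-homogeneous fixed designs, the weights \eqref{eq:rlin} can do better, because they use all the covariates in advance. Third, we do not know whether the guarantee of Theorem \ref{thm:univ} can be achieved in polynomial time. Finally, the paper is theoretical, and the practical choice of $R$ and $\theta$ needs numerical study.

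\section*{Appendix}

We first record three consequences of (A2), which is the self-concordance condition of \citet{bach}. For all real $z,z'$ and all $|u|\le1$,
\begin{gather}
g'(z)\le e^{|z-z'|}g'(z'),\label{eq:f1}\\
|g(z)-g(z')-g'(z')(z-z')|\le(z-z')\{g(z)-g(z')\},\label{eq:f2}\\
\E(e^{u\eps_t}\mid\mG_t)\le\exp\{g'(\eta_t)u^2\},\qquad\E(\eps_t^4\mid\mG_t)\le Cg'(\eta_t).\label{eq:f3}
\end{gather}
Inequality \eqref{eq:f1} holds because $|(\log g')'|\le1$. For \eqref{eq:f2}, integrate $|g'(z'')-g'(z')|\le|g(z)-g(z')|$ over $z''$ between $z'$ and $z$. By \eqref{eq:f1}, the conditional cumulant generating function of $\eps_t$ is at most $g'(\eta_t)(e^{|u|}-1-|u|)$. This gives the first part of \eqref{eq:f3}, and the second follows from $z^4\le24(\cosh z-1)$.

Under \eqref{eq:ball}, both $\eta_t$ and $m_t$ lie in $I_t=[x_t^\top\tb-R,\,x_t^\top\tb+R]$. Write $\Delta_t=\eta_t-m_t$. Then
\begin{equation}\label{eq:loc}
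|\Delta_t|\le2R,\qquad \tfrac12\le e^{-R}\le g'(z)/v_t\le e^R\le2\ \ (z\in I_t),\qquad v_t\le2L .
\end{equation}

For $q\ge2$, the function $\Phi$ satisfies the standard smoothness inequality $\Phi(z+u)\le\Phi(z)+\langle\nabla\Phi(z),u\rangle+(q-1)\|u\|_q^2/2$. In dimension at most $2p$ we have $\|u\|_q^2\le e\|u\|_\infty^2$. Together with H\"older's inequality, this gives
\begin{equation}\label{eq:smooth}
\Phi(z+u)\le\Phi(z)+\langle\nabla\Phi(z),u\rangle+\tfrac\Lambda2\|u\|_\infty^2,\qquad
|\langle\nabla\Phi(z),u\rangle|\le\sqrt e\,\|z\|_q\|u\|_\infty .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:lasso}]
Let $\widehat J=n_0^{-1}\sum_{t\le0}g'(\eta_t)x_tx_t^\top$. Apply \eqref{eq:f3} with $u=\pm\lambda x_{t,j}/(4L)$ to the score, and Azuma's inequality to the entries of $\widehat J$. With probability at least $1-4/p$,
\[
\Big\|\frac1{n_0}\sum_{t\le0}x_t\eps_t\Big\|_\infty\le\frac\lambda2,\qquad
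\max_{j,k}\Big|\Big(\widehat J-\frac1{n_0}\sum_{t\le0}J_t\Big)_{jk}\Big|\le C\Big(\frac{\log p}{n_0}\Big)^{1/2}.
\]
Let $\delta=(\tb-\beta^0)/\max(1,\|\tb-\beta^0\|_1)$, and let $S$ be the support of $\beta^0$. By convexity, the objective in \eqref{eq:lasso} is no larger at $\beta^0+\delta$ than at $\beta^0$. Since $|x_t^\top\delta|\le1$, \eqref{eq:f1} gives
\[
\frac{\delta^\top\widehat J\delta}{2e}\le\frac{3\lambda}2\|\delta_S\|_1-\frac\lambda2\|\delta_{S^c}\|_1 .
\]
Hence $\|\delta\|_1\le4\sqrt{s_0}\|\delta\|_2$. By (A3), $\delta^\top\widehat J\delta\ge\kappa\|\delta\|_1^2/(32s_0)$ if $C_1$ is large. Therefore $\|\delta\|_1\le96es_0\lambda/\kappa\le R<1$, and so $\delta=\tb-\beta^0$.
\end{proof}

The next lemma is the regret bound of the polynomially weighted forecaster.

\begin{lemma}\label{lem:regret}
Assume (A1) and \eqref{eq:ball}. For arbitrary real multipliers $h_i$, the recursion \eqref{eq:m} satisfies
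\[
\sum_{i=1}^th_i(\eta_i-m_i)\le2R\Big(\Lambda\sum_{i=1}^th_i^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $u=\rho_t-\rho_{t-1}$ and $z=(\rho_{t-1})_+$. The choice of $m_t$ makes $\langle\nabla\Phi(z),u\rangle=0$. Also $\|u\|_\infty\le2R|h_t|$, and $(\rho_t)_+\le|z+u|$ coordinatewise. By \eqref{eq:smooth}, $\Phi\{(\rho_t)_+\}\le\Phi(z)+2\Lambda R^2h_t^2$. Summing shows that $\max_k\rho_{t,k}$ is at most the right side of the claim. The left side is a convex combination of the $\rho_{t,k}$, because $\beta^0$ is a convex combination of the $b_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lin}]
We may assume $\E V_N<\infty$. By \eqref{eq:Z} and \eqref{eq:h},
\[
v_iw_i(Z_i-\eta_i)=\tw_i\eps_i+\tw_i\{g(\eta_i)-g(m_i)-g'(m_i)\Delta_i\}.
\]
By \eqref{eq:f2}, the absolute value of the last term is at most
\[
|\tw_i|\{g(\eta_i)-g(m_i)\}\Delta_i=h_i\Delta_i-|\tw_i|\Delta_i\eps_i .
\]
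Lemma \ref{lem:regret} now gives, on every sample path and for every $t$,
\begin{equation}\label{eq:path}
\Big|\sum_{i=1}^tv_iw_i(Z_i-\eta_i)-\sum_{i=1}^t\tw_i\eps_i\Big|\le2R(\Lambda Q_t)^{1/2}-\sum_{i=1}^t|\tw_i|\Delta_i\eps_i .
\end{equation}
By \eqref{eq:loc}, the $\mG_i$-measurable coefficients $\tw_i-w_i$ and $|\tw_i|\Delta_i$ are at most $4R|w_i|$ in absolute value. Doob's inequality bounds the expected squared maximum of each of the martingales $\sum(\tw_i-w_i)\eps_i$ and $\sum|\tw_i|\Delta_i\eps_i$ by $CR^2\E V_N$. Finally,
\[
\E(h_i^2\mid\mG_i)=\tw_i^2\big[g'(\eta_i)+\{g(\eta_i)-g(m_i)\}^2\big]\le Cv_iw_i^2,
\]
so $\E Q_N\le C\E V_N$. Since $Q_t$ increases with $t$, the theorem follows.
\end{proof}

The lower bounds in Theorems \ref{thm:price} and \ref{thm:minimax}(a) use a sparse mixture argument of the kind in \citet{cg}.

\begin{lemma}\label{lem:mix}
Consider logistic regression with i.i.d.\ covariate vectors whose first coordinate is $1$ and whose other coordinates are independent and uniform on $\{-1/2,1/2\}$. Let $1\le k\le p^{1/3}$, $0<a\le1/k$ and $Na^2\le c_1\log p$, where $c_1$ is a small absolute constant. Let $P_1$ be the law of $N$ observations with $\beta=-2e_1+a1_S$, averaged over a uniform $k$-subset $S$ of $\{2,\dots,p\}$. There is an $\alpha_0$ with $cka^2\le\alpha_0+2\le ka/2$ such that the law $P_0$ under $\beta=\alpha_0e_1$ satisfies $\mathrm{TV}(P_0,P_1)\le Cp^{-1/12}$.
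\end{lemma}

\begin{proof}
Let $G_S=g(-2+a1_S^\top x)$. Its mean $\mu$ does not depend on $S$, and we put $\alpha_0=g^{-1}(\mu)$. The argument of $g$ is within $ka/2\le1/2$ of $-2$, where $g''\ge c$. This gives both bounds on $\alpha_0$.

Given the coordinates in $S\cap S'$, the variables $G_S$ and $G_{S'}$ are independent with the same mean. Their covariance is therefore the variance of that conditional mean, which is at most $a^2|S\cap S'|$ by the Efron--Stein inequality. For independent $S$ and $S'$,
\[
1+\chi^2(P_1,P_0)=\E\Big\{1+\frac{\mathrm{Cov}(G_S,G_{S'}\mid S,S')}{\mu(1-\mu)}\Big\}^N\le\E e^{CNa^2|S\cap S'|}\le\Big(1+\frac{ke^{CNa^2}}{p-1}\Big)^k .
\]
The last step compares sampling without and with replacement \citep[Theorem 4]{hoeffding}. If $Cc_1\le1/6$, the right side is at most $\exp(2p^{-1/6})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:price}]
\emph{Upper bound.} Let $w$ minimize \eqref{eq:rlin}, and put $T=\xi^\top\tb+\sum_tv_tw_t(Z_t-x_t^\top\tb)$. Then
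\[
T-\xi^\top\beta^0=\sum_tw_t\eps_t-\Big(\xi-\sum_tv_tw_tx_t\Big)^\top(\beta^0-\tb)+D,
\]
where $\E D^2\le CR^2\log p\,\mathcal R_{\rm lin}^2$ by Theorem \ref{thm:lin}. The first two terms together have second moment at most $e^R\mathcal R_{\rm lin}^2$. The triangle inequality gives the claim.

\emph{Lower bound.} The support function of an intersection of two closed convex neighborhoods of the origin is the infimal convolution of their support functions. Hence
\[
\max\Big\{\xi^\top\delta:\|\delta\|_1\le R,\ \sum_tv_t(x_t^\top\delta)^2\le1\Big\}
=\min_w\Big\{\Big(\sum_tv_tw_t^2\Big)^{1/2}+R\Big\|\xi-\sum_tv_tw_tx_t\Big\|_\infty\Big\},
\]
and the right side is at least $\mathcal R_{\rm lin}$. For a maximizer $\delta$, the Kullback--Leibler divergence between the models $\tb\pm\delta/2$ is at most $e^R/2$. By Pinsker's inequality, their total variation distance is at most $0.65$. The two-point bound gives $\mathcal R^2\ge(\mathcal R_{\rm lin}/2)^2(0.35/2)\ge\mathcal R_{\rm lin}^2/25$.

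\emph{Sharpness.} Since the ratio is always at least $1/5$, it suffices to find, for large $p$, a design on which it is at least $cR\sqrt{\log p}$. Apply Lemma \ref{lem:mix} with $k=1$, $a=R/2$ and $N=\lfloor c_1\log p/a^2\rfloor$. From each column $j\ge2$ subtract its sample mean $\bar x_j$. The centered design satisfies (A1). On it, the same response laws are given by $\alpha_0e_1$ and by $(-2+a\bar x_j)e_1+ae_j$. All these vectors lie in $\mB$ if $\tb=-2e_1$.

Take $\xi=e_1$. We have $\alpha_0+2\ge ca^2$ and $\E(a\bar x_j)^2\le Ca^4/\log p$. If every realization of the design admitted an estimator with worst-case root mean squared error at most $c'a^2$, for a small constant $c'$, then thresholding that estimator would distinguish $P_0$ from $P_1$. This contradicts Lemma \ref{lem:mix}, so $\mathcal R\ge c'a^2$ for some realization. On the other hand, the constant weights $w_t=1/\{Ng'(-2)\}$ satisfy $\sum_tv_tw_tx_t=e_1$ on a centered design. Thus $\mathcal R_{\rm lin}\le CN^{-1/2}\le Ca/\sqrt{\log p}$.
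\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:univ}]
We build forecasters by guessing their mistakes, as in \citet{bps}, and combine them by defensive forecasting \citep{vts}.

\emph{Step 1: the forecasters.} For $\sigma\in\{-1,0,1\}^N$, let $f_t(\sigma)\in I_t$ be the forecast produced by \eqref{eq:m} with multipliers $h_i=\sigma_i$. It depends only on $x_1,\dots,x_t$ and $\sigma_1,\dots,\sigma_{t-1}$. Let $K=\lceil\log_2N\rceil+1$. For $1\le j\le K$, put $a_j=2^{-j}R$ and $k_j=4^{j+1}\Lambda$. Let $\Sigma_j$ be the set of $\sigma$ with at most $k_j$ nonzero entries, so that $|\Sigma_j|\le(2N+1)^{k_j}$.

Define a random sequence $\sigma^j$ recursively. Its $t$th entry is the sign of $\eta_t-f_t(\sigma^j)$ if this difference exceeds $a_j$ in absolute value, and is zero otherwise. The entry is $\mG_t$-measurable. If $\sigma^j$ has $k$ nonzero entries, Lemma \ref{lem:regret} gives $ka_j\le2R(\Lambda k)^{1/2}$. Hence $\sigma^j\in\Sigma_j$.

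\emph{Step 2: the rule.} Put $C_0=2+8L$ and $c_0=1/(4C_0)$. Give each pair $(j,\sigma)$ with $\sigma\in\Sigma_j$ the initial capital $1/(K|\Sigma_j|)$. Against a proposed point $m\in I_t$, the pair stakes
\[
\zeta_t(m)=c_0\,1\{\sigma_t=0\}\,\mathrm{sign}\{f_t(\sigma)-m\}\,\{|f_t(\sigma)-m|-a_j\}_+ .
\]
The capital-weighted sum of the stakes is continuous in $m$. It is nonnegative at the left end of $I_t$ and nonpositive at the right end. Let $m_t$ be its smallest zero, and write $\zeta_t=\zeta_t(m_t)$. After $y_t$ is observed, multiply the capital of each pair by
\[
\exp\big[\zeta_t\{y_t-g(m_t)\}-C_0v_t\zeta_t^2\big].
\]
Let $\Gamma_t=g(\eta_t)-g(m_t)$. By \eqref{eq:loc}, $|\Gamma_t|\le2v_t$, so $\Gamma_t^2\le8Lv_t$ and $|\zeta_t\Gamma_t|\le1/8$. By \eqref{eq:f3}, the conditional mean of the multiplier given $\mG_t$ is at most
\[
\exp(\zeta_t\Gamma_t-\zeta_t^2\Gamma_t^2)\le1+\zeta_t\Gamma_t .
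\]
By the choice of $m_t$, the total capital is a supermartingale that starts at $1$. By Jensen's inequality, its final logarithm has mean at most zero.

\emph{Step 3: one scale.} Consider the pair $(j,\sigma^j)$, whose stakes are bounded and $\mG_t$-measurable. When $\sigma^j_t=0$, its forecast is within $a_j$ of $\eta_t$. Its stake then has the sign of $\Delta_t$ or vanishes, and
\[
c_0(|\Delta_t|-2a_j)_+\le|\zeta_t|\le c_0|\Delta_t| .
\]
Since $|\Gamma_t|\ge v_t|\Delta_t|/2$, in every round $\zeta_t\Gamma_t-C_0v_t\zeta_t^2\ge C_0v_t\zeta_t^2$. The capital of this pair is at most the total capital, and $\E\sum_t\zeta_t\eps_t=0$. Therefore
\[
C_0\,\E\sum_tv_t\zeta_t^2\le\log(K|\Sigma_j|).
\]
There are at most $k_j$ rounds with $\sigma_t^j\ne0$, and in each of them $v_t\Delta_t^2\le2L$. It follows that
\begin{equation}\label{eq:scale}
\E\sum_tv_t(|\Delta_t|-2a_j)_+^2\le C4^j\log p\,\log N .
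\end{equation}

\emph{Step 4: summing over scales.} For $0\le z\le2R$, either $z\le4a_K$ or $z\in(4a_j,8a_j]$ for some $j\le K$. Hence
\[
z^4\le(4a_K)^4+1024\sum_{j=1}^Ka_j^2(z-2a_j)_+^2 .
\]
Combining this with \eqref{eq:scale}, $4^ja_j^2=R^2$ and $a_K\le R/N$ proves the first claim. By \eqref{eq:f1} and \eqref{eq:f2}, the error $d_t=Z_t-\eta_t-\eps_t/g'(m_t)$ satisfies $|d_t|\le e\Delta_t^2$. The second claim is the Cauchy--Schwarz inequality with $\Xi^2=\sum_tv_td_t^2$.
\end{proof}

We next study the weights \eqref{eq:w}.

\begin{lemma}\label{lem:bal}
Assume (A1), (A2), \eqref{eq:ball} and $\theta\le1/(2L)$. On every sample path and for every $t$,
\[
\frac\theta{2\Lambda}\|M_t\|_q^2+(1-\theta L)V_t\le\tau_t\le4Lt,\qquad V_t\le8Lt,\qquad|w_t|\le1+2(L\theta t)^{1/2}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:smooth} and the identity $\gamma_t^\top x_{t,-r}=x_{t,r}-w_t$,
\[
\frac\theta\Lambda\{\Phi(M_t)-\Phi(M_{t-1})\}\le v_tw_t(x_{t,r}-w_t)+\frac\theta2v_t^2w_t^2\le v_tw_tx_{t,r}-(1-\theta L)v_tw_t^2 .
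\]
Summing gives the first inequality. The Cauchy--Schwarz inequality then gives $V_t/2\le\tau_t\le(2LtV_t)^{1/2}$, which implies the upper bounds on $V_t$ and $\tau_t$. Finally, by \eqref{eq:smooth},
\[
(\gamma_t^\top x_{t,-r})^2\le e(\theta/\Lambda)^2\|M_{t-1}\|_q^2\le8eL\theta t/\Lambda\le4L\theta t.\qedhere
\]
\end{proof}

The definition \eqref{eq:est} gives the identity
\begin{equation}\label{eq:id}
\tau_t(\hb_{t,r}-\beta_r^0)=\sum_{i=1}^tv_iw_i(Z_i-\eta_i)+M_t^\top(\beta^0-\tb)_{-r}.
\end{equation}
It also holds when $\tau_t=0$, because Lemma \ref{lem:bal} then forces $w_1=\dots=w_t=0$.

\begin{proof}[Proof of Theorem \ref{thm:cs}]
Define the martingales $S_t^\pm=\sum_{i\le t}(\tw_i\pm|\tw_i|\Delta_i)\eps_i$. By \eqref{eq:path} and \eqref{eq:id},
\[
\tau_t|\hb_{t,r}-\beta^0_r|\le\max(|S_t^+|,|S_t^-|)+R\|M_t\|_\infty+2R(\Lambda Q_t)^{1/2}.
\]
Let $S$ be either martingale, with quadratic variation $[S]$ and predictable variation $\langle S\rangle$. Put $A_t'=([S]_t+2\langle S\rangle_t)/3$. The coefficient of $\eps_i$ is at most $e^{3R}|w_i|$ in absolute value. Also $g'(\eta_i)\le e^Rv_i$ and $|\eps_i|\le|y_i-g(m_i)|+4Rv_i$. Hence $A_t'\le A_t$.

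The inequality $\exp(z-z^2/6)\le1+z+z^2/3$ holds for all real $z$ \citep{delyon}. It shows that $\exp(uS_t-u^2A_t'/2)$ is a supermartingale for each $u\in\R$. Averaging over a centered normal $u$ with variance $1/a$ gives the supermartingale
\[
\Big(\frac a{a+A_t'}\Big)^{1/2}\exp\Big\{\frac{S_t^2}{2(a+A_t')}\Big\}.
\]
By Ville's inequality, it stays below $2/\alpha$ for all $t$ with probability at least $1-\alpha/2$. The resulting bound on $|S_t|$ increases with $A_t'$. A union bound over the two martingales completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:asy}]
By Lemma \ref{lem:lasso}, we may condition on a first batch for which \eqref{eq:ball} holds. The bounds below are uniform over such batches. Put $S_t=\sum_{i\le t}w_i\eps_i$.

(a) Theorem \ref{thm:lin}, Lemma \ref{lem:bal} and \eqref{eq:id} give
\begin{equation}\label{eq:exp}
\E\max_{t\le N}|\tau_t(\hb_{t,r}-\beta_r^0)-S_t|^2\le CNR^2\log p/\theta .
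\end{equation}
The right side is $o(N)$. The same bound applies to the second moments of the last two terms of \eqref{eq:cs}.

Since $\gamma_t$ is $\mF_{t-1}$-measurable,
\[
\E(v_tw_t^2\mid\mF_{t-1})\ge e^{-R}\min_{u:\,u_r=1}u^\top J_tu=e^{-R}\iota_t\ge e^{-R}\kappa .
\]
Lemma \ref{lem:bal} gives $\max_{t\le N}w_t^2\le C(1+\theta N)$ and $V_N\le CN$. Therefore
\begin{equation}\label{eq:V}
\E\Big\{V_N-\sum_{t=1}^N\E(v_tw_t^2\mid\mF_{t-1})\Big\}^2\le\E\sum_{t=1}^Nv_t^2w_t^4\le CN(1+\theta N).
\end{equation}
The right side is $o(N^2)$, so $V_N\ge\{1-o_p(1)\}\sum_t\iota_t$. The bound on $\widehat\sigma_N$ follows from $\tau_N\ge(1-\theta L)V_N$.

Similarly, \eqref{eq:f3} and \eqref{eq:loc} give
\begin{equation}\label{eq:lyap}
\sum_{t=1}^N\E(w_t^4\eps_t^4\mid\mG_t)\le CN(1+\theta N)=o(N^2),\qquad e^{-R}V_t\le\langle S\rangle_t\le e^RV_t .
\end{equation}
Hence $\sum_tw_t^2\eps_t^2=V_N+o_p(N)$. The quantity $|y_t-g(m_t)|+4Rv_t$ differs from $|\eps_t|$ by at most $8Rv_t$, and so $A_N=V_N+o_p(N)$.

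(b) Fix $U>0$ and put $N'=\lceil2UN/\kappa\rceil$. The conditions \eqref{eq:tune} do not involve $N$, so all the preceding bounds hold with $N'$ in place of $N$. In particular, $T(U)\le N'$ with probability tending to one. Up to time $N'$ the increments of $V_t$ are uniformly $o(N)$. By \eqref{eq:lyap}, $\langle S\rangle_{T(u)\wedge N'}/N\to u$ in probability for each $u\le U$, and the conditional Lindeberg condition holds. These are the two hypotheses of the martingale functional central limit theorem \citep[Theorem 3.2]{helland}. Thus $S_{T(u)}/\sqrt N$ converges to Brownian motion, and \eqref{eq:exp} transfers the limit to the estimator.

(c) The weights \eqref{eq:w} depend only on $\tb$ and the covariates. Given these and the first batch, $S_N$ is a sum of independent variables and $V_N$ is a constant. With probability tending to one, $V_N\ge\kappa N/2$. By \eqref{eq:lyap} and Lyapunov's theorem, $S_N/\sqrt{V_N}$ is asymptotically standard normal. The claim follows from \eqref{eq:exp}.
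\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
The class $\mathcal P$ is invariant under permutations of the coordinates, so we may choose $r$ freely. Note that $N$ is large whenever $p$ is.

(a) Run Algorithm \ref{alg} with $n_0=\lfloor N/2\rfloor$, $R=C_1s_0(\log p/n_0)^{1/2}$ and a small constant $\theta$. The bounds \eqref{eq:exp} and \eqref{eq:V} are nonasymptotic. By \eqref{eq:V} and Chebyshev's inequality, the final value of $\tau_t$ is at least $cN$ with probability $0.9$. By \eqref{eq:exp} and $\E S_t^2\le CN$, the final value of $\tau_t|\hb_{t,r}-\beta^0_r|$ is at most $C\sqrt N(1+R\sqrt{\log p})$ with probability $0.9$. Together with Lemma \ref{lem:lasso}, this proves the upper bound.

For the lower bound, take $r=1$ and apply Lemma \ref{lem:mix} with $k=s_0-1$ and $a^2=c_1\log p/N$. All the models in that lemma belong to $\mathcal P$, and the two values of $\beta_1$ differ by at least $cs_0\log p/N$. Comparing $-2e_1$ with $(-2+cN^{-1/2})e_1$ gives the term $N^{-1/2}$.

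(b) Take $r=2$. We construct two models $P_+$ and $P_-$ that the lasso summary cannot distinguish.

\emph{Step 1: the designs.} Let $k=\lfloor s_0/2\rfloor-1\ge4$, and let $A$ and $A'$ be disjoint $k$-subsets of $\{3,\dots,p\}$. Let $\epsilon>0$ be a small absolute constant, and let $\sigma\in\{+1,-1\}$ index the model. The first covariate always equals $1$.

With probability $1-1/k$, an observation is \emph{common}. Draw independent uniform signs $\omega_2,\dots,\omega_p$, and let $\bar\omega$ be their average over $A$. For $j\ge2$, the $j$th covariate is
\[
\omega_j\quad(j\notin A),\qquad\quad(\omega_j-\bar\omega)/4+\omega_2/\sqrt k\quad(j\in A).
\]
With probability $1/k$, it is \emph{rare}, and $x=e_1+a1_A+z1_{A'}$. Here $a$ is a uniform sign, $z\in\{-1,0,1\}$, and
\[
P_\sigma(z=1\mid a)=P_\sigma(z=-1\mid a)=(1+\sigma\epsilon a)/4 .
\]
Then $\|x\|_\infty\le1$, and every covariate but the first has mean zero. In the orthonormal pair $(e_2,1_A/\sqrt k)$, the matrix $\E xx^\top$ has the block
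\[
\Big(1-\frac1k\Big)\begin{pmatrix}1&1\\1&1\end{pmatrix}+\begin{pmatrix}0&0\\0&1\end{pmatrix},
\]
whose eigenvalues lie in $[1/4,3]$. On the orthogonal complement, its eigenvalues are $1$, $(1-1/k)/16$, $1-1/k$ and $3/2-1/k$. So all its eigenvalues lie in $[3/64,3]$.

\emph{Step 2: the coefficients.} Put $h=k(\log p/N)^{1/2}\le1$. For a number $u\in(0,1/2)$ to be chosen, let
\[
\beta^\sigma=-2e_1+\frac hk1_{A'}+\frac{\sigma u}{\sqrt k}\Big(e_2-\frac{1_A}{\sqrt k}\Big).
\]
The last vector is orthogonal to every common $x$. Hence common observations have the same law under both models. For a rare observation, $x^\top\beta^\sigma=-2+hz-\sigma ua$, so $(\sigma a,z,y)$ has the same law under both models.

All linear predictors lie in $[-3.5,-0.5]$, where $0.028\le g'\le1/4$. Thus $10^{-3}I\preceq J\preceq I$. The set $\{1,2\}\cup A\cup A'$ has at most $s_0$ elements and supports $\beta^\sigma$. The entries of $J$ between this set and its complement vanish, so it also supports the second row of $J^{-1}$. Both models therefore belong to the restricted class.

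We choose $u$ so that $\E_\sigma(ay\mid\text{rare})=0$. Write $\bar g(t)=\{g(t+h)+g(t-h)\}/2$. Then $4\E_+(ay\mid\text{rare})$ equals
\[
D(u)=(1+\epsilon)\{\bar g(-2-u)-g(-2+u)\}+(1-\epsilon)\{g(-2-u)-\bar g(-2+u)\}.
\]
Since $g''\ge c$ on $[-3,-1]$, we have $D(0)=2\epsilon\{\bar g(-2)-g(-2)\}\asymp\epsilon h^2$. Also $-D'\asymp1$ on $[0,1/2]$. For small $\epsilon$, the function $D$ therefore has a root $u\asymp\epsilon h^2$. With this choice,
\begin{equation}\label{eq:sep}
\beta_2^+=-\beta_2^-=u/\sqrt k\asymp\epsilon\,s_0^{3/2}\log p/N .
\end{equation}

\emph{Step 3: the lasso selects only the intercept.} For $j\ge2$ outside $A'$, the $j$th covariate is uncorrelated with $y$. For $j\in A$, this uses the choice of $u$. For $j\in A'$, the common and rare observations each contribute at most $h/(4k)$ to the covariance, because $g'\le1/4$. By Hoeffding's inequality, with probability at least $1-4/p$,
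\[
\max_{j\ge2}\Big\{\Big|\frac1N\sum_ix_{i,j}y_i\Big|+\Big|\frac1N\sum_ix_{i,j}\Big|\Big\}<\lambda ,
\]
provided that the constant in the theorem is large enough. Let $\widehat\alpha e_1$ minimize the lasso objective on the first axis. On the above event, it satisfies the optimality conditions of the full problem, strictly for all $j\ge2$, and so it is the unique solution. Let $X$ be the design matrix and $Y$ the response vector. As $\widehat\alpha$ depends only on $\sum_iy_i$, the lasso summary is, on this event, a fixed function of $(X^\top X,X^\top Y)$.

\emph{Step 4: the cross-products have nearly the same law.} Condition on the common observations and on the number $n$ of rare ones. These have the same joint law under both models, and $n\to\infty$ in probability because $N/k\ge\sqrt N$. The rare observations enter $(X^\top X,X^\top Y)$ only through the sum of the vectors
\[
F=(1,\ a,\ z,\ az,\ z^2,\ y,\ ay,\ zy).
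\]
The entries $a$, $az$ and $ay$ have mean zero under both models. The other entries depend only on $(z,y)$. Hence $\E_+F=\E_-F$.

The sum equals $HW$, where $W$ is the vector of counts of the twelve values of $(a,z,y)$ and $H$ is a fixed integer matrix. Under $P_\sigma$, the count vector $W^\sigma$ is multinomial with probabilities $\pi^\sigma$. These are bounded below by an absolute constant, and they satisfy
\[
\|\pi^--\pi^+\|_\infty\le C\epsilon,\qquad H(\pi^--\pi^+)=0 .
\]
The kernel of $H$ is spanned by integer vectors. It therefore contains an integer vector $d$ with $\|d-n(\pi^--\pi^+)\|_\infty\le C$, and $HW^+=H(W^++d)$.

The vectors $W^++d$ and $W^-$ lie on the same lattice, and their means differ by $O(1)$. By the local limit theorem for the multinomial law, the probability function of each differs from the corresponding eleven-dimensional normal density by $o(1)$ in $\ell_1$ norm. This holds uniformly when the cell probabilities are bounded below. After division by $n$, the two covariance matrices are uniformly nonsingular and differ by $O(\epsilon)$. Consequently,
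\[
\mathrm{TV}(HW^+,HW^-)\le\mathrm{TV}(W^++d,W^-)\le C\epsilon+o(1).
\]
Fix $\epsilon$ small and $p_0$ large. By Step 3, the two laws of the lasso summary are then within $1/5$ in total variation. Every function $T$ of the summary therefore satisfies $P_\sigma(|T-\beta_2^\sigma|\ge u/\sqrt k)\ge2/5$ for at least one $\sigma$. With \eqref{eq:sep}, this proves (b).
\end{proof}

\end{document}
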